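\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\def\A{{\mathcal A}}
\def\Q{{\mathcal Q}}
\def\R{{\mathbb R}}
\def\E{{\mathbb E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Sparse and Stable Optimal Policies\\ in Arbitrarily Large Action Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how few actions the optimal policy of a regularized Markov decision process (MDP) can use while depending stably on the Q-values. With the known sparse regularizers, the support can grow with the action space. We show that the answer is governed by the dimension $d$ of the space of Q-functions. For every such space there is a concave regularizer, with values in $[0,1]$, whose optimal policy is unique, uses $O(d\log d)$ actions and is $\mathrm{poly}(d)/\lambda$-Lipschitz. This holds for all Q-functions in the space, all coefficients $\lambda$ and any number of actions. With a larger Lipschitz constant, still independent of the number of actions, $O(d)$ actions suffice. No continuous near-optimal policy can do with fewer than $d+1$. We also give a necessary and sufficient condition for a smooth entropy-like regularizer to have such a sparse replacement with exactly the same values and state dynamics. The Shannon entropy has one, while the sparse Tsallis, trigonometric and exponential regularizers do not. The main tool is a Lipschitz version of Carath\'eodory's theorem with a nearly linear number of points.
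\end{abstract}

\section{Introduction}

A greedy policy uses one action per state, and an arbitrarily small change in the Q-values can replace that action by another. Entropy regularization \cite{neu,haarnoja} removes this instability. The softmax policy keeps alternatives available and shifts probability among them gradually. The price is that every action receives positive probability, which is unattractive when the action space is large.

Sparse regularizers were introduced to get both advantages. Lee et al.~\cite{lee} and Nachum et al.~\cite{nachum} used the Tsallis entropy. Li, Yang and Zhang~\cite{li} studied the general class
\[
H_\phi(\pi)=\sum_a f_\phi(\pi(a)),\qquad f_\phi(x)=x\phi(x),
\]
with the aim of finding sparse but multi-modal optimal policies for large action spaces. They showed that zero probabilities are possible exactly when $f_\phi'(0)<\infty$, and they found trigonometric and exponential examples.

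This condition does not bound the size of the support. If the Q-values at a state are nearly equal, every $H_\phi$ uses all actions. Even for evenly spread values $Q(a)=a/|\A|$, the quadratic Tsallis policy uses about $\sqrt{2\lambda|\A|}$ actions. The question behind this line of work therefore remains: \emph{can a regularizer guarantee a small support, a stable policy and a small performance error, however many actions there are?}

In this paper we answer this question. The relevant parameter is the dimension $d$ of the space in which the Q-functions lie, such as the feature dimension of a linear MDP. We first show that some regularizer meets all three requirements with $O(d)$ actions, or with $O(d\log d)$ actions if the stability constant must be polynomial in $d$. We then show that $d+1$ actions are always necessary. Next we determine which regularizers $H_\phi$ can be made sparse in this sense without changing the values or the state dynamics. The answer runs opposite to the condition of \cite{li}: softmax policies can be compressed, and the policies of smooth regularizers with $f_\phi'(0)<\infty$ cannot. The positive results follow from a stable form of Carath\'eodory's theorem, which also covers continuous action spaces.

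\section{Notation and preliminaries}

\textbf{Regularized MDPs.} Consider an MDP with finite state space $\mathcal S$, finite action space $\A$, transition kernel $\mathbb P$, reward $r$ and discount $\gamma\in[0,1)$. Let $\Delta_\A$ be the simplex on $\A$. A \emph{regularizer} is a continuous concave function $\Omega:\Delta_\A\to\R$. For $Q\in\R^\A$ put
\[
W_\Omega(Q)=\max_{\pi\in\Delta_\A}\{\ip{\pi}{Q}+\Omega(\pi)\},
\]
and write $\pi_\Omega(Q)$ for the maximizer when it is unique.

Given regularizers $\Omega_s$ and $\lambda>0$, the regularized MDP adds $\lambda\Omega_s(\pi(\cdot|s))$ to the reward at state $s$. Its Bellman operator is
\begin{equation}\label{eq:bellman}
\mathcal T_\lambda V(s)=\lambda W_{\Omega_s}\big(Q_V(s,\cdot)/\lambda\big),\qquad
Q_V(s,a)=r(s,a)+\gamma\sum_{s'}\mathbb P(s'|s,a)V(s').
\end{equation}
This operator is a monotone $\gamma$-contraction. Its fixed point is the optimal value $V_\lambda^*$. A stationary policy is optimal from every state exactly when it attains the maximum in \eqref{eq:bellman} at $V_\lambda^*$ \cite{geist,li}. Regularized policy iteration alternates between evaluating a policy and taking the maximizer in \eqref{eq:bellman}. Values without the subscript $\lambda$ are unregularized.

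\textbf{Q-spaces.} A \emph{Q-space of rank $d\ge1$} is a $(d+1)$-dimensional subspace $\Q\subseteq\R^\A$ that contains the constants. An MDP is \emph{compatible} with Q-spaces $(\Q_s)$ if $r(s,\cdot)$ and all $\mathbb P(s'|s,\cdot)$ belong to $\Q_s$. In that case $Q_V(s,\cdot)\in\Q_s$ for every $V$. All linear MDPs \cite{jin} with a given $d$-dimensional feature map are compatible with one family of Q-spaces of rank at most $d$. Every finite MDP with $|\A|\ge2$ is compatible with Q-spaces of rank at most $|\mathcal S|$.

Throughout, $C$ denotes a universal constant that may change between occurrences, and $x_+=\max\{x,0\}$.

\section{Stably sparse regularized MDPs}

\subsection{Requirement for regularizers}

A greedy policy is already sparse, so sparsity must be paired with a second requirement. We express multi-modality through stability: an action that would receive substantial probability after a small change of $Q$ must already be in the support.

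\begin{definition}
A regularizer $\Omega$ is \emph{$(k,L)$-stably sparse} on $\Q$ if, for all $Q,Q'\in\Q$, the maximizer $\pi_\Omega(Q)$ is unique, has at most $k$ nonzero entries, and satisfies
\[
\|\pi_\Omega(Q)-\pi_\Omega(Q')\|_1\le L\|Q-Q'\|_\infty .
\]
\end{definition}

Since $\Q$ is closed under scaling, the bound $k$ holds for every coefficient $\lambda$, with Lipschitz constant $L/\lambda$. No $H_\phi$ achieves $k<|\A|$, because $Q=0$ gives the uniform policy.

\subsection{Optimal sparsity}

Our main result has no dependence on $|\A|$, on the size of the Q-values, or on the conditioning of the features. It is proved in Appendix~\ref{ap:exist}.

\begin{theorem}\label{thm:main}
Let $2\le b\le d$. For every finite $\A$ and every Q-space $\Q$ of rank at most $d$, there is a regularizer $\Omega:\Delta_\A\to[0,1]$ that is $(k,L)$-stably sparse on $\Q$, with
\begin{equation}\label{eq:kL}
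k=\frac{Cd\log d}{\log b},\qquad L=d^{Cb}.
\end{equation}
\end{theorem}

The choice $b=2$ gives $O(d\log d)$ actions and a polynomial Lipschitz constant. For $0<\alpha\le1$, the choice $b=\max\{2,d^\alpha\}$ gives $O(d/\alpha)$ actions and $L=\exp(O(d^\alpha\log d))$.

The next theorem shows that a linear number of actions is needed for \emph{every} Q-space, and that $L$ cannot be independent of $d$. Call a map $\pi:\Q\to\Delta_\A$ \emph{$c$-optimal} if $\ip{\pi(Q)}{Q}\ge\max_aQ(a)-c$ for all $Q\in\Q$. The policy of a regularizer with values in $[0,c]$ is $c$-optimal.

\begin{theorem}\label{thm:lower}
Let $\Q$ be a Q-space of rank $d$.
\begin{enumerate}
\item[(1)] For any $c<\infty$, every continuous $c$-optimal map on $\Q$ uses at least $d+1$ actions at some $Q$.
\item[(2)] Some regularizer with values in $[0,1]$ is $(d+1,L_\Q)$-stably sparse on $\Q$, for a finite $L_\Q$ that may depend on $\Q$.
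\item[(3)] If $\Q$ consists of the affine functions on $\A=\{-1,1\}^d$, every $L$-Lipschitz $1$-optimal map has $L\ge d/4$.
\end{enumerate}
\end{theorem}

The proof, in Appendix~\ref{ap:lower}, is short. The difficulty in Theorem~\ref{thm:main} is to replace $L_\Q$ by a constant that depends only on $d$.

\subsection{Which regularizers can be made sparse}

One may wish to keep a particular regularized objective, such as that of the soft MDP, and remove only the large support.

\begin{definition}
A regularizer $\Omega$ is a \emph{twin} of $H_\phi$ on $\Q$ if $W_\Omega(Q)=W_{H_\phi}(Q)$ for all $Q\in\Q$.
\end{definition}

\begin{assumption}\label{as}
The function $f_\phi$ is continuous on $[0,1]$ and vanishes at $0$ and $1$. It is twice continuously differentiable on $(0,1]$ with $f_\phi''<0$, and the limit
\[
\kappa_\phi=\lim_{x\to0+}-xf_\phi''(x)\in[0,\infty]
\]
exists.
\end{assumption}

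Since $H_\phi$ is strictly concave, $W_{H_\phi}$ is differentiable. Any maximizer $\pi$ for a twin at $Q\in\Q$ is a subgradient of the common restriction to $\Q$. Hence
\begin{equation}\label{eq:match}
\ip{\pi}{Q'}=\ip{\pi_{H_\phi}(Q)}{Q'}\qquad\text{for all }Q'\in\Q .
\end{equation}

\begin{theorem}\label{thm:twin}
Let $\phi$ satisfy Assumption~\ref{as}.
\begin{enumerate}
\item[(1)] Suppose $\kappa_\phi>0$, so that $c_\phi=\inf_{0<x\le1}-xf_\phi''(x)$ is positive. Let $2\le b\le d$. On every Q-space of rank at most $d$, $H_\phi$ has a $(k,L/c_\phi)$-stably sparse twin, with $k$ and $L$ as in \eqref{eq:kL}.
\item[(2)] Suppose $\kappa_\phi=0$. For every finite $\A$ with $|\A|\ge2$ and every $L<\infty$, there is a Q-space of rank at most $5$ on which no twin of $H_\phi$ is $(|\A|-1,L)$-stably sparse.
\end{enumerate}
\end{theorem}

The Shannon entropy has $\kappa_\phi=1$, and the Tsallis entropy with index $0<q<1$ has $\kappa_\phi=\infty$. Both fall under (1). If $f_\phi'(0)<\infty$, then $f_\phi''$ is integrable at zero, which forces $\kappa_\phi=0$. So (2) covers the Tsallis entropy with $q>1$, as well as the regularizers $\phi(x)=\cos(\pi x/2)$ and $\phi(x)=e-e^x$ of \cite{li}. For these, a stable twin cannot be guaranteed to save even one action. The proof is in Appendix~\ref{ap:twin}.

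\subsection{Properties of the regularized MDPs}

The one-state results transfer to MDPs as follows (Appendix~\ref{ap:mdp}).

\begin{theorem}\label{thm:mdp}
Fix Q-spaces $(\Q_s)$ of rank at most $d$, and let $k,L$ be as in \eqref{eq:kL}. The following hold for every compatible MDP and every $\lambda>0$.
\begin{enumerate}
\item[(1)] With the regularizers of Theorem~\ref{thm:main}, the optimal policy $\pi_\lambda^*$ is unique. It uses at most $k$ actions per state, as does every policy produced by regularized policy iteration, and
\[
\|V^*-V^{\pi_\lambda^*}\|_\infty\le\frac{\lambda}{1-\gamma}.
\]
Replacing $r$ by another compatible reward $r'$ changes each $\pi_\lambda^*(\cdot|s)$ by at most $L\|r-r'\|_\infty/(\lambda(1-\gamma))$ in $\ell_1$.
\item[(2)] With the twins of the Shannon entropy from Theorem~\ref{thm:twin}, the optimal policy is unique and uses at most $k$ actions per state. It has exactly the same regularized value, expected reward at each state, and law of the state trajectory as the optimal softmax policy.
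\end{enumerate}
\end{theorem}

In the terminology of \cite{li}, these policies are $\delta$-sparse with $\delta=k/|\A|$, uniformly in $\lambda$.

\section{A stable Carath\'eodory theorem}

Carath\'eodory's theorem replaces one distribution by a few points with the same mean. We need to do this for a whole family of distributions, with weights that vary slowly.

\begin{theorem}\label{thm:cara}
Let $\A$ be any measurable space, and let $a\mapsto x_a\in\R^n$ be bounded and measurable with first coordinate $1$. Let $\Theta$ be a normed space of dimension $m\ge1$. Let $(p_\theta)_{\theta\in\Theta}$ be probability measures on $\A$ such that
\begin{equation}\label{eq:loglip}
p_\theta\le e^{\|\theta-\theta'\|}p_{\theta'}\qquad\text{for all }\theta,\theta'.
\end{equation}
Let $D\ge m+n$ and $2\le b\le D$. Then there are probability measures $\pi_\theta$, each supported on at most $CD\log D/\log b$ points, such that
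\[
\sum_a\pi_\theta(a)x_a=\int x_a\,dp_\theta(a)
\qquad\text{and}\qquad
\|\pi_\theta-\pi_{\theta'}\|_1\le D^{Cb}\|\theta-\theta'\|.
\]
\end{theorem}

Boltzmann policies with linear Q-functions satisfy \eqref{eq:loglip} for the norm $2\|Q\|_\infty/\lambda$. The theorem therefore gives stable, finitely supported replacements for them on continuous action spaces too.

The proof, in Appendix~\ref{ap:cara}, has three steps.

First we choose $O(n)$ well-conditioned points at each vertex of a triangulation of $\Theta$. Interpolating these choices already gives a stable solution, but with $O(mn)$ points, because averaging sparse solutions destroys sparsity.

Second, we multiply the weights by heavy-tailed random factors. We show that at every $\theta$ a nearly linear number of points then carries most of the weight in all directions at once.

Third, we observe that this property is a \emph{convex} condition on a fractional choice of points. Such choices can be averaged over nearby parameters and then thresholded, at the cost of only a factor of two in their number. A final reweighting restores the exact mean.

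\section{Conclusion}

A stable regularized policy needs a number of actions of the order of the dimension of the Q-space, and that many suffice, whatever the size of the action space. Among smooth entropy-like regularizers, such compression can preserve the values exactly when the regularizer is at least as curved at zero as a multiple of the Shannon entropy.

The results have limits. They are existence theorems, and we claim no efficient construction. The regularizers depend on the Q-space and are not of the form $H_\phi$. They bound the number of actions used and the expected loss, but a poor action may still receive a small probability. The exponent in $L$ is large and has not been optimized. We do not know whether $O(d)$ actions and a polynomial $L$ can be achieved together.

\appendix
\begin{center}{\Large\bf Appendix}\end{center}

\section{Related Work}

\paragraph{Regularization in RL.} General regularized MDPs are treated in \cite{neu,geist}, sparse ones in \cite{lee,nachum,li}, and policy gradients for a broad family of divergences in \cite{labbi}. Epasto et al.~\cite{epasto} study the trade-off between accuracy and Lipschitz continuity for soft-max maps on all of $\R^\A$, including maps that exclude far-from-optimal actions. That space has rank $|\A|-1$, so Theorem~\ref{thm:lower} rules out a support bound there. SparseMAP \cite{niculae} regularizes the mean of the features. The mean is then stable and has a sparse representation, but that representation need not be unique. We are not aware of an earlier regularizer whose support size and policy Lipschitz constant are both bounded in terms of $d$ alone.

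Interpolating greedy actions on a triangulation \cite{kuhn} of $\Q$ modulo constants gives a Lipschitz map with $d+1$ actions. Nothing makes its mean the gradient of a convex function, which is necessary for it to come from a regularizer. Topological lower bounds similar to Theorem~\ref{thm:lower}(1) appear in list replicability \cite{dixon}.

\paragraph{Sparsification.} Quantitative Steinitz theorems \cite{barany,ivanov}, $L_1$ embeddings \cite{talagrand} and spectral sparsifiers \cite{bss} treat one configuration at a time. Lemma~\ref{lem:atoms} is a statement of this kind, proved with barycentric spanners \cite{awerbuch}. What Theorem~\ref{thm:cara} adds is a Lipschitz choice over a whole family with nearly linear support.

Several ingredients are borrowed. Heavy-tailed rescaling appears in precision sampling \cite{andoni}. Lemma~\ref{lem:core} uses Cauchy variables as in \cite{indyk}, and a minimax argument in the spirit of Maurey's factorization theorems \cite{maurey} and the cores of \cite{steinhardt}. The noise in Appendix~\ref{ap:exist} is that of the $K$-norm mechanism \cite{hardt}. The link between perturbation and regularization is classical \cite{hofbauer,abernethy}.

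\section{Proof for the Stable Carath\'eodory Theorem}\label{ap:cara}

The measures $p_\theta$ have the same null sets. Remove a null set, and replace $\R^n$ by the smallest subspace that contains $x_a$ almost surely. This does not increase $n$, and some linear functional still equals $1$ on every $x_a$. Define
\[
\mu_\theta=\int x_a\,dp_\theta,\qquad
\|y\|_\theta=\int|\ip{y}{x_a}|\,dp_\theta,\qquad
|v|_\theta=\max_{\|y\|_\theta\le1}\ip{y}{v}.
\]
The last two are dual norms. By \eqref{eq:loglip}, the norms at $\theta$ and $\theta'$ differ by a factor of at most $e^{\|\theta-\theta'\|}$, and
\begin{equation}\label{eq:mu}
|\mu_\theta-\mu_{\theta'}|_\theta\le e^{\|\theta-\theta'\|}-1\le2\|\theta-\theta'\|\qquad\text{if }\|\theta-\theta'\|\le1 .
\end{equation}
Recall that every finite-dimensional normed space has an Auerbach basis, that is, a basis of unit vectors whose coordinate functionals have norm one.

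\subsection{Local choices}

\begin{lemma}\label{lem:tri}
For every $\rho>0$ there is a triangulation of $\Theta$ into simplices of diameter at most $\rho$, in which each vertex lies in at most $(m+1)!$ simplices of dimension $m$. The vector $(t_z(\theta))_z$ of barycentric coordinates is $(2m^2/\rho)$-Lipschitz into $\ell_1$.
\end{lemma}
\begin{proof}
In an Auerbach basis, $\max_j|\theta_j|\le\|\theta\|\le\sum_j|\theta_j|$. Take the grid of side $\rho/m$, and cut each cube into $m!$ simplices according to the order of the fractional coordinates \cite{kuhn}. Each simplex has diameter at most $\rho$, and each vertex lies in $(m+1)!$ of them. The barycentric coordinates are the consecutive differences of $0$, the sorted fractional coordinates, and $1$. Within a simplex they change by at most $2(m/\rho)\sum_j|\theta_j-\theta_j'|\le(2m^2/\rho)\|\theta-\theta'\|$ in $\ell_1$. The bound extends along segments.
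\end{proof}

\begin{lemma}\label{lem:atoms}
For each $z\in\Theta$ there are $2n+1$ vectors $v_j=q_jx_{a_j}$, with $0\le q_j\le1$, such that
\[
\sum_jv_j=\mu_z,\qquad |v_j|_z\le2n,\qquad \sum_j|\ip{y}{v_j}|\ge\frac{\|y\|_z}{2n^2}\quad\text{for all }y .
\]
\end{lemma}
\begin{proof}
Let $y_1,\dots,y_n$ be an Auerbach basis for $\|\cdot\|_z$. Then $|x|_z\le\sum_j|\ip{y_j}{x}|$, so $\int|x_a|_z\,dp_z\le n$.

Put $\hat x_a=x_a/|x_a|_z$. Choose $e_1,\dots,e_n$ among these vectors so that the absolute value of their determinant is at least half its supremum. By Cramer's rule, every $\hat x_a$ has coordinates in $[-2,2]$ in this basis. Hence
\[
\|y\|_z=\int|x_a|_z\,|\ip{y}{\hat x_a}|\,dp_z\le2n\sum_{j\le n}|\ip{y}{e_j}|.
\]
Setting $v_j=e_j/n$ for $j\le n$ gives the third claim.

The vector $v=\sum_{j\le n}v_j$ has $|v|_z\le1$. By the Hahn--Banach theorem, $v=\int c(a)x_a\,dp_z$ with $|c|\le1$. Thus $\mu_z-v=\int\hat x_a\,d\nu$, where $d\nu=(1-c(a))|x_a|_z\,dp_z$ is a nonnegative measure of mass at most $2n$. The mean of a probability measure on a subset of $\R^n$ lies in the convex hull of that subset. So Carath\'eodory's theorem writes $\mu_z-v$ as a sum of $n+1$ nonnegative multiples of vectors $\hat x_a$, with coefficients adding up to at most $2n$. These are the remaining $v_j$. Applying the functional that equals $1$ on all $x_a$ gives $\sum_jq_j=1$.
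\end{proof}

Fix the triangulation of Lemma~\ref{lem:tri} with $\rho=1/(16n^2)$, and apply Lemma~\ref{lem:atoms} at each vertex $z$. An \emph{atom} is a pair $i=(z,j)$. It has a vector $v_i=q_ix_{a_i}$ and a weight $t_i(\theta)=t_z(\theta)$. Each $m$-simplex has $N=(2n+1)(m+1)$ atoms. Since $e^{9/16}<2$,
\begin{equation}\label{eq:size}
|v_i|_\theta\le4n\qquad\text{whenever }t_i(\theta')>0\text{ and }\|\theta-\theta'\|\le\tfrac12 .
\end{equation}

Suppose $t_z(\theta)>0$. The identity $s=2s_+-|s|$, Lemma~\ref{lem:atoms} and \eqref{eq:mu} give
\[
\ip{y}{\mu_\theta}\le\ip{y}{\mu_z}+\frac{\|y\|_z}{8n^2}\le2\sum_j\ip{y}{v_{(z,j)}}_+-\frac{3\|y\|_z}{8n^2}.
\]
Averaging over $z$, and using $\|y\|_z\ge e^{-1/16}\|y\|_\theta$, we obtain
\begin{equation}\label{eq:feas}
\ip{y}{\mu_\theta}+\frac{\|y\|_\theta}{4n^2}\le2\sum_it_i(\theta)\ip{y}{v_i}_+\qquad\text{for all }\theta,y .
\end{equation}

\subsection{Restoring the mean}

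Let $B\ge4n$. Call a family of weights $u_i(\theta)\ge0$ \emph{$B$-admissible} if $u_i(\theta)=0$ whenever $t_i(\theta)=0$, the map $u$ is $B$-Lipschitz into $\ell_1$, $\|u(\theta)\|_1\le B$, and
\begin{equation}\label{eq:adm}
\ip{y}{\mu_\theta}+\frac{\|y\|_\theta}{B}\le B\sum_iu_i(\theta)\ip{y}{v_i}_+\qquad\text{for all }\theta,y .
\end{equation}
Let $g(s)=s+\sqrt{1+s^2}$. This function is positive and increasing, with $g(s)g(-s)=1$ and $g'(s)=g(s)/\sqrt{1+s^2}$.

\begin{lemma}[Tilting]\label{lem:tilt}
If $u$ is $B$-admissible, there is a unique $\zeta(\theta)\in\R^n$ for which the weights $\omega_i(\theta)=u_i(\theta)g(\ip{\zeta(\theta)}{v_i})$ satisfy $\sum_i\omega_i(\theta)v_i=\mu_\theta$. Moreover, $B^{-C}u_i\le\omega_i\le B^Cu_i$, and $\omega$ is $B^C$-Lipschitz into $\ell_1$.
\end{lemma}
\begin{proof}
It suffices to prove this on each ball $\|\theta-\theta_0\|\le1/2$. Use the norms at $\theta_0$ without subscripts, and put $R=2B$. By \eqref{eq:size}, all atoms that have positive weight somewhere on the ball satisfy $|v_i|\le R$. Also \eqref{eq:adm} holds in these norms with $R$ in place of $B$.

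Adding \eqref{eq:adm} for $y$ and $-y$ gives $\sum_iu_i|\ip{y}{v_i}|\ge2\|y\|/R^2$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:quad}
\sum_iu_i\ip{y}{v_i}^2\ge4\|y\|^2/R^5 .
\end{equation}
Hence $F_\theta(\zeta)=\sum_iu_i(\theta)g(\ip{\zeta}{v_i})v_i-\mu_\theta$ is the gradient of a strictly convex function. For all real $s$,
\[
sg(s)\ge2s_+^2-\tfrac12\ge Rs_+-R^2 .
\]
Together with \eqref{eq:adm}, this gives $\ip{\zeta}{F_\theta(\zeta)}\ge\|\zeta\|/R-R^3$. So $F_\theta$ has a unique zero $\zeta(\theta)$, and $\|\zeta(\theta)\|\le R^4$.

On the ball $\|\zeta\|\le R^4$, the arguments of $g$ are at most $R^5$ in absolute value. There $1/(3R^5)\le g\le3R^5$ and $1/(6R^{10})\le g'\le2$. This proves the bounds on $\omega_i$. With \eqref{eq:quad}, it also shows that $F_\theta$ is strongly monotone on that ball, with modulus at least $R^{-C}$. Therefore
\begin{align*}
\|\zeta(\theta)-\zeta(\theta')\|&\le R^C\,|F_\theta(\zeta(\theta'))-F_{\theta'}(\zeta(\theta'))|\\
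&\le R^C\big(3R^6\|u(\theta)-u(\theta')\|_1+|\mu_\theta-\mu_{\theta'}|\big)\le R^C\|\theta-\theta'\|,
\end{align*}
where the last step uses \eqref{eq:mu}. The Lipschitz bound for $\omega$ follows from the bounds on $g$ and $g'$.
\end{proof}

Any such $\omega$ defines probability measures
\begin{equation}\label{eq:policy}
\pi_\theta(a)=\sum_{i:\,a_i=a}q_i\,\omega_i(\theta)
\end{equation}
with mean $\mu_\theta$. Their mass is one because a linear functional equals $1$ on all $x_a$. Since $q_i\le1$, they are at least as Lipschitz as $\omega$. It therefore remains to find $D^{Cb}$-admissible weights with at most $CD\log D/\log b$ nonzero entries at each $\theta$.

\subsection{Heavy-tailed weights}

Put $\Lambda=72$, $\varepsilon=1/24$ and $J=\lceil(b+1)\log(Nb)\rceil$. Note that $\Lambda^J\le D^{Cb}$. We use two standard results.

\emph{Sign patterns} \cite{warren,alon}. If $M\ge\nu$, then $M$ real polynomials of degree at most $4$ in $\nu$ variables realize at most $(32eM/\nu)^\nu$ sign vectors in $\{-,0,+\}^M$.

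\emph{Local lemma} \cite{lll}. Suppose each of finitely many events has probability at most $p$ and is independent of the family of all but at most $\Gamma\ge1$ of the others. If $4p\Gamma\le1$, then with positive probability none of them occurs.

\begin{lemma}\label{lem:levels}
There are $K\le CD\log D/\log b$ and integers $\ell_i\in\{0,\dots,J\}$ with the following property. For all $\theta\in\Theta$ and $\zeta,y\in\R^n$, the numbers
\[
\sigma_i=\Lambda^{\ell_i}\,t_i(\theta)\,g(\ip{\zeta}{v_i})\,|\ip{y}{v_i}|
\]
satisfy
\begin{equation}\label{eq:doubling}
\#\{i:\sigma_i>1\}\le2\,\#\{i:\sigma_i>\Lambda\}+K .
\end{equation}
\end{lemma}
\begin{proof}
Draw the $\ell_i\in\{0,\dots,J\}$ independently, with $\Pr(\ell_i\ge j)=(b/(b+1))^j$ for $0\le j\le J$. Then $\Pr(\ell_i=J)\le1/(Nb)$. Fix a closed $m$-simplex. For $\theta$ in it, only its $N$ atoms can have $\sigma_i\ne0$.

\emph{One triple.} Fix $(\theta,\zeta,y)$ and write $\sigma_i=\Lambda^{\ell_i}c_i$. Inequality \eqref{eq:doubling} says that $\sum_iY_i\le K$, where
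\[
Y_i=\mathbf 1\{1<\sigma_i\le\Lambda\}-\mathbf 1\{\sigma_i>\Lambda\}.
\]
If $c_i=0$, then $Y_i=0$. Otherwise $Y_i=\mathbf 1\{\ell_i=j\}-\mathbf 1\{\ell_i>j\}$, where $j$ is the integer with $1<\Lambda^jc_i\le\Lambda$. For $0\le j<J$,
\[
\E\,b^{Y_i}=\Pr(\ell_i<j)+\Pr(\ell_i\ge j)\Big(\frac1{b+1}\cdot b+\frac b{b+1}\cdot\frac1b\Big)=1 .
\]
The expectation is at most $1$ if $j<0$ or $j>J$, and at most $1+1/N$ if $j=J$. By Markov's inequality, \eqref{eq:doubling} fails with probability at most $e\,b^{-K}$.

\emph{All triples over one simplex.} The failure event depends on the triple only through the truth values of $\Lambda^jc_i>1$, for $-1\le j\le J$. Put $h=\Lambda^jt_i(\theta)\ip{y}{v_i}$ and $s=\ip{\zeta}{v_i}$. Then
\[
\Lambda^jc_i>1\iff|h|>g(-s)\iff h^2+2|h|s>1 ,
\]
because $g(-s)$ is the only positive root of $x^2+2sx-1$. The last condition is determined by the signs of $h$ and $h^2\pm2hs-1$. Since $t_i$ is affine on the simplex, these are polynomials of degree at most $4$ in $m+2n$ variables. There are $3N(J+2)\le D^C$ of them in total, so there are at most $D^{CD}$ distinct failure events. Thus \eqref{eq:doubling} fails for some triple over the simplex with probability at most $D^{CD}b^{-K}$.

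\emph{All simplices.} This bad event depends only on the $\ell_i$ at the vertices of the simplex. At most $(m+1)(m+1)!\le D^{CD}$ simplices share a vertex with it. Take $K$ to be a sufficiently large universal multiple of $D\log D/\log b$. The local lemma then avoids the bad events of any finite set of simplices. Each $\ell_i$ has finitely many values, so compactness gives one choice that avoids them all.
\end{proof}

Inequality \eqref{eq:doubling} concerns each direction $y$ separately. The next lemma turns it into one fractional set that carries most of the weight in every direction.

\begin{lemma}\label{lem:core}
Suppose finitely many vectors $w_i\in\R^n$ satisfy \eqref{eq:doubling} with $\sigma_i=|\ip{y}{w_i}|$, for every $y$. Then there are $\chi_i\in[0,1]$ with $\sum_i\chi_i\le2K$ and
\[
\sum_i(1-\chi_i)|\ip{y}{w_i}|\le\varepsilon\sum_i|\ip{y}{w_i}|\qquad\text{for all }y .
\]
\end{lemma}
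\begin{proof}
Let $\mathcal C$ be the convex cone of vectors $\beta$ with $\beta_i=\sum_l|\ip{y_l}{w_i}|$, where $(y_l)$ is any finite list. Given such a list, take $y=\sum_l\xi_ly_l$ with independent standard Cauchy variables $\xi_l$. Then $\ip{y}{w_i}$ is Cauchy with scale $\beta_i$. So for $c>0$,
\[
\tfrac12\min\{1,\beta_i/c\}\le\Pr(|\ip{y}{w_i}|>c)=\tfrac2\pi\arctan(\beta_i/c)\le\frac{2\beta_i}{\pi c}.
\]
Take expectations in \eqref{eq:doubling}. Since $8/(\pi\Lambda)\le\varepsilon$, we get
\[
\sum_i\min\{1,\beta_i\}-\varepsilon\sum_i\beta_i\le2K\qquad\text{for all }\beta\in\mathcal C .
\]
The left side is the minimum, over $\chi$ in the unit cube, of
\[
\Psi(\chi,\beta)=\sum_i\chi_i+\sum_i(1-\chi_i-\varepsilon)\beta_i .
\]
This function is affine in each argument, both domains are convex, and the cube is compact. By the minimax theorem, a single $\chi$ satisfies $\Psi(\chi,\beta)\le2K$ for all $\beta\in\mathcal C$. Taking $\beta=0$ gives the first claim. Taking $\beta_i=c|\ip{y}{w_i}|$ and letting $c\to\infty$ gives the second.
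\end{proof}

\subsection{Averaging and thresholding}

\begin{proof}[Proof for Theorem~\ref{thm:cara}]
Take the integers $\ell_i$ of Lemma~\ref{lem:levels}. The weights $u_i=\Lambda^{\ell_i}t_i$ are $D^{Cb}$-admissible, by Lemma~\ref{lem:tri}, \eqref{eq:feas} and $u_i\ge t_i$. Let $\omega$ be their tilt from Lemma~\ref{lem:tilt}, and put
\[
G_\theta(y)=\sum_i\omega_i(\theta)|\ip{y}{v_i}| .
\]
Apply Lemma~\ref{lem:tilt}, and add \eqref{eq:feas} for $y$ and $-y$. This gives a number $1\le B_1\le D^{Cb}$ such that $\|\omega(\theta)\|_1\le B_1$, the map $\omega$ is $B_1$-Lipschitz, and
\begin{equation}\label{eq:G}
G_\theta(y)\ge\|y\|_\theta/B_1 .
\end{equation}
Let $\rho'=\varepsilon/(4nB_1^2)$. If $\|\theta-z\|\le\rho'$, then \eqref{eq:size} and \eqref{eq:G} give
\begin{equation}\label{eq:near}
\sum_i|\omega_i(\theta)-\omega_i(z)|\,|\ip{y}{v_i}|\le4nB_1\rho'\|y\|_\theta\le\varepsilon G_\theta(y).
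\end{equation}

Take a second triangulation from Lemma~\ref{lem:tri}, with diameter $\rho'$ and barycentric coordinates $t'_z$. At each of its vertices $z$, the nonzero vectors among $w_i=\omega_i(z)v_i$ satisfy the hypothesis of Lemma~\ref{lem:core}. This is because Lemma~\ref{lem:levels} holds for every $\zeta$, including $\zeta(z)$. Let $\chi^z$ be the resulting vector, extended by zero to all other atoms. If $t'_z(\theta)>0$, then \eqref{eq:near} yields
\[
\sum_i(1-\chi_i^z)\,\omega_i(\theta)|\ip{y}{v_i}|\le\varepsilon G_z(y)+\varepsilon G_\theta(y)\le3\varepsilon G_\theta(y).
\]
The left side is affine in $\chi^z$, so the bound also holds for the average $\chi(\theta)=\sum_zt'_z(\theta)\chi^z$. This average has $\sum_i\chi_i(\theta)\le2K$, and each of its coordinates is $(2m^2/\rho')$-Lipschitz.

Now set
\[
\tilde u_i(\theta)=(2\chi_i(\theta)-1)_+\,\omega_i(\theta).
\]
At most $4K$ of these weights are nonzero at any $\theta$. They vanish when $t_i(\theta)=0$, their sum is at most $B_1$, and they are $D^{Cb}$-Lipschitz into $\ell_1$. Since $1-(2\chi-1)_+\le2(1-\chi)$ on $[0,1]$,
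\[
\sum_i(\omega_i(\theta)-\tilde u_i(\theta))|\ip{y}{v_i}|\le6\varepsilon G_\theta(y)=\tfrac14G_\theta(y).
\]
Using $\mu_\theta=\sum_i\omega_i(\theta)v_i$, we conclude that
\[
\ip{y}{\mu_\theta}=2\sum_i\omega_i(\theta)\ip{y}{v_i}_+-G_\theta(y)\le2\sum_i\tilde u_i(\theta)\ip{y}{v_i}_+-\tfrac12G_\theta(y).
\]
By \eqref{eq:G}, $\tilde u$ is $D^{Cb}$-admissible. Apply Lemma~\ref{lem:tilt} to $\tilde u$, and then \eqref{eq:policy}. The resulting measures have mean $\mu_\theta$, have at most $4K$ support points, and are $D^{Cb}$-Lipschitz.
\end{proof}

\section{Proof for the Existence of Stably Sparse Regularizers}\label{ap:exist}

Call $(W,p)$ a \emph{soft maximum} on $\Q$ if $W:\Q\to\R$, the map $Q\mapsto p_Q\in\Delta_\A$ is continuous and invariant under adding constants to $Q$, and the following hold for all $Q,Q'\in\Q$:
\begin{enumerate}
\item[(a)] $W(Q')\ge W(Q)+\ip{p_Q}{Q'-Q}$;
\item[(b)] $\ip{p_Q-p_{Q'}}{Q-Q'}>0$ unless $Q-Q'$ is constant;
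\item[(c)] $W(Q)>\max_aQ(a)$.
\end{enumerate}
By (a), $W(Q+c)=W(Q)+c$ for constants $c$. Also $W$ is convex with a continuous subgradient, so it is differentiable. Fix $a_0\in\A$ and put $\Q_0=\{Q\in\Q:Q(a_0)=0\}$.

\begin{lemma}\label{lem:envelope}
Let $(W,p)$ be a soft maximum. Let $Q\mapsto\pi_Q\in\Delta_\A$ be continuous and invariant under adding constants, with $\ip{\pi_Q}{Q'}=\ip{p_Q}{Q'}$ for all $Q,Q'\in\Q$. Then there is a regularizer $\Omega$ with values in $[0,W(0)]$ such that, for every $Q\in\Q$, we have $W_\Omega(Q)=W(Q)$ and the unique maximizer is $\pi_Q$.
\end{lemma}
\begin{proof}
Put $h_Q=W(Q)-\ip{\pi_Q}{Q}$. By (c), and by (a) with $Q'=0$, we have $0<h_Q\le W(0)$. Let $X$ be the union of $\Delta_\A\times\{0\}$ and the closure of $\{(\pi_Q,h_Q):Q\in\Q_0\}$. This set is compact. Define
\[
\Omega(\pi)=\max\{h:(\pi,h)\in\operatorname{conv}X\}.
\]
Then $\Omega$ is concave and upper semicontinuous, with values in $[0,W(0)]$. A finite concave function on a simplex is also lower semicontinuous \cite[Theorem 10.2]{rock}, so $\Omega$ is continuous.

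Fix $Q\in\Q_0$. It suffices to show that the linear function $(\pi,h)\mapsto\ip{\pi}{Q}+h$ has maximum $W(Q)$ on $X$, attained only at $(\pi_Q,h_Q)$. On $\Delta_\A\times\{0\}$ it is smaller than $W(Q)$, by (c).

Let $e\in\Q_0$ be a unit vector and put $\psi(s)=W(Q+se)$. At the point of $X$ associated with $Q+se$, where $s\ge0$, the linear function falls short of $W(Q)$ by
\[
\psi(0)-\psi(s)+s\psi'(s)=\int_0^s\big(\psi'(s)-\psi'(\tau)\big)\,d\tau .
\]
By (b), this is positive for $s>0$ and increasing in $s$. It is also continuous in $e$. So for each $\eta>0$ it is bounded away from zero, uniformly over $s\ge\eta$ and all unit vectors $e$. A sequence $(\pi_{Q_l},h_{Q_l})$ can therefore approach the value $W(Q)$ only if $Q_l\to Q$. By continuity, its limit is then $(\pi_Q,h_Q)$.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $\Q$ have rank at most $d$, and let $2\le b\le d$. Suppose a soft maximum satisfies $p_Q\le e^{\beta\|Q-Q'\|_\infty}p_{Q'}$ for some $\beta>0$. Then there is a $(Cd\log d/\log b,\ \beta d^{Cb})$-stably sparse regularizer $\Omega$, with values in $[0,W(0)]$, such that $W_\Omega=W$ on $\Q$.
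\end{lemma}
\begin{proof}
Choose a basis of $\Q$ that starts with the constant $1$, and let $x_a$ list its values at $a$. Apply Theorem~\ref{thm:cara} with $\Theta=\Q_0$, the norm $\beta\|\cdot\|_\infty$, and $D=2d+1$. Extend the resulting map to $\Q$ through $Q\mapsto Q-Q(a_0)$, which at most doubles its Lipschitz constant. Then apply Lemma~\ref{lem:envelope}.
\end{proof}

\begin{proof}[Proof for Theorem~\ref{thm:main}]
Let $n=\dim\Q$. Let $Z\in\Q$ have density proportional to $e^{-n\|Z\|_\infty}$. Then $\E Z=0$, and $\|Z\|_\infty$ has a Gamma distribution with mean $1$. Write $a(Q)$ for the first maximizer of $Q$ in a fixed order of $\A$. Define
\[
W(Q)=\E\max_a(Q+Z)(a),\qquad p_Q=\text{the law of }a(Q+Z).
\]
Comparing the densities of $Q+Z$ and $Q'+Z$ gives $p_Q\le e^{n\|Q-Q'\|_\infty}p_{Q'}$. Also $W(0)\le1$, and $p$ is invariant under adding constants. We check (a)--(c).

For (a), evaluate $Q'+Z$ at $a(Q+Z)$ and take expectations.

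For (b), put $U=Q-Q'$. The optimality of the two maximizers gives
\[
U(a(Q+Z))-U(a(Q'+Z))\ge0 .
\]
For $Z$ near $-(Q+Q')/2$, the first action maximizes $U$ and the second minimizes it. So the inequality is strict with positive probability if $U$ is not constant.

For (c), note that $W(Q)-Q(a)=\E[\max_{a'}(Q+Z)(a')-(Q+Z)(a)]$. The space $\Q$ contains a nonconstant $U$, and $a$ cannot maximize both $U$ and $-U$. Hence the integrand is positive on a nonempty open set.

Lemma~\ref{lem:transfer} with $\beta=n\le d+1$ completes the proof.
\end{proof}

\section{Proof for the Lower Bounds}\label{ap:lower}

\begin{proof}[Proof for Theorem~\ref{thm:lower}]
Let $1,Q_1,\dots,Q_d$ be a basis of $\Q$. Put $x_a=(Q_1(a),\dots,Q_d(a))$ and $Q^\theta(a)=\ip{\theta}{x_a}$. The polytope $\operatorname{conv}\{x_a\}$ has nonempty interior in $\R^d$.

(1) Choose an interior point $\bar x$ outside the affine hull of every $d$ or fewer of the $x_a$. The map $F(\theta)=\sum_a\pi(Q^\theta)(a)\,x_a-\bar x$ is continuous. On a sufficiently large sphere,
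\[
\ip{\theta}{F(\theta)}\ge\max_a\ip{\theta}{x_a-\bar x}-c>0 .
\]
By Brouwer's theorem, $F$ has a zero. The policy at that zero has mean $\bar x$, so it uses at least $d+1$ actions.

(2) Triangulate the polytope using its vertices, and choose one action for each vertex. Let $(W,p)$ be the soft maximum from the proof for Theorem~\ref{thm:main}. Let $\pi_Q$ consist of the barycentric coordinates of $\sum_ap_Q(a)x_a$. This policy uses at most $d+1$ actions. It is Lipschitz in $Q$, because $p$ is Lipschitz and the barycentric coordinates are continuous and piecewise affine. Apply Lemma~\ref{lem:envelope}.

(3) For $\sigma\in\{-1,1\}^d$, let $Q_\sigma(a)=2\ip{\sigma}{a}/d$, and let $\mu(\sigma)$ be the mean action under $\pi(Q_\sigma)$. By $1$-optimality, $\ip{\sigma}{\mu(\sigma)}\ge d/2$. Flipping $\sigma_j$ changes $Q_\sigma$ by $4/d$ in the sup norm, so it changes $\mu_j(\sigma)$ by at most $4L/d$. For uniform $\sigma$ this gives $\E[\sigma_j\mu_j(\sigma)]\le2L/d$. Summing over $j$ yields $d/2\le2L$.
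\end{proof}

\section{Proof for the Characterization of Twins}\label{ap:twin}

Write $f=f_\phi$. By the KKT conditions, $p=\pi_{H_\phi}(Q)$ exactly when there is a number $\tau$ such that
\begin{equation}\label{eq:kkt}
Q(a)+f'(p(a))\le\tau\quad\text{for all }a,\qquad\text{with equality if }p(a)>0 .
\end{equation}

\begin{proof}[Proof for Theorem~\ref{thm:twin}(1)]
The bound $-f''(x)\ge c_\phi/x$ gives $f'(0)=\infty$ and
\[
|f'(x)-f'(x')|\ge c_\phi|\log x-\log x'| .
\]
So $p_Q=\pi_{H_\phi}(Q)$ has full support, and $f'(p_Q(a))=\tau(Q)-Q(a)$. We have $|\tau(Q)-\tau(Q')|\le\|Q-Q'\|_\infty$, since otherwise one of the two distributions would exceed the other at every action. Therefore
\[
|\log p_Q(a)-\log p_{Q'}(a)|\le(2/c_\phi)\|Q-Q'\|_\infty .
\]

The pair $(W_{H_\phi},p)$ is a soft maximum. Property (a) follows from the definition of $W_{H_\phi}$. For (b),
\[
\ip{p_Q-p_{Q'}}{Q-Q'}=\sum_a\big(p_Q(a)-p_{Q'}(a)\big)\big(f'(p_{Q'}(a))-f'(p_Q(a))\big).
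\]
This is positive unless $p_Q=p_{Q'}$, and in that case $Q-Q'$ is constant. Property (c) holds because $H_\phi$ vanishes at the vertices and the unique maximizer is not a vertex. Apply Lemma~\ref{lem:transfer} with $\beta=2/c_\phi$.
\end{proof}

For the converse we construct a Q-function $Q_0$ at which the probabilities have widely separated scales. For each action $j$, a tiny change of $Q_0$ suppresses all rarer actions, and \eqref{eq:match} then forces the twin to use $j$. Stability forces it to use $j$ at $Q_0$ as well.

\begin{proof}[Proof for Theorem~\ref{thm:twin}(2)]
Let $\A=\{0,\dots,A\}$, and assume without loss of generality that $L\ge1$. Put
\[
M=16A^2,\qquad\delta=M^{-A},\qquad B=\max\Big\{1,\max_{[1/2,1]}|f''|\Big\}.
\]
For $t\in(0,1)$ and $u\ge0$, let $p(t,u)\in(0,t]$ solve $f'(p)=f'(t)+u$, and set $p(t,u)=0$ if there is no solution. This is nonincreasing in $u$ and tends to $t$ as $u\to0$. Since $\kappa_\phi=0$,
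\[
f'(\delta t)-f'(t)\le\log(1/\delta)\,\sup_{0<x\le t}\big(-xf''(x)\big)\longrightarrow0\qquad\text{as }t\to0 .
\]
So for each fixed $u>0$ we have $p(t,u)\le\delta t$ for all sufficiently small $t$.

\emph{The scales.} Start with $t_1=1/4$. Given $t_1,\dots,t_j$, put $\eta_j=t_j/(16BL)$. Choose $u_j\in(0,\eta_j]$, with $u_j\le u_{j-1}$ if $j>1$, such that
\[
\sum_{i=1}^j\big(t_i-p(t_i,u_j)\big)\le\eta_j .
\]
If $j<A$, choose $t_{j+1}\in(0,\eta_j/2]$ with $p(t_{j+1},u_j)\le\delta t_{j+1}$. Then $\sum_{i>j}t_i\le\eta_j$ and $\sum_it_i\le1/2$. Monotonicity in $u$ gives $p(t_i,u_j)\le\delta t_i$ for all $i>j$.

\emph{The Q-functions.} For $u\ge0$ and $i\ge1$, define
\[
p_u(i)=p(t_i,u),\qquad p_u(0)=1-\sum_{i\ge1}p_u(i),\qquad
Q_u(i)=-f'(t_i)-u,\qquad Q_u(0)=-f'(p_u(0)).
\]
By \eqref{eq:kkt} with $\tau=0$, we have $p_u=\pi_{H_\phi}(Q_u)$. Both $p_{u_j}(0)$ and $p_0(0)$ lie in $[1/2,1]$, and they differ by at most $2\eta_j$. Hence
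\begin{equation}\label{eq:close}
\|Q_{u_j}-Q_0\|_\infty\le2B\eta_j=\frac{t_j}{8L}.
\end{equation}
Put $x(0)=0$ and $x(i)=M^i/t_i$ for $i\ge1$. Let $\Q$ be the span of the six functions
\[
1,\qquad\mathbf 1\{i=0\},\qquad Q_0(i),\qquad x(i),\qquad i\,x(i),\qquad i^2x(i).
\]
It has rank at most $5$. It contains every $Q_u$, and also the functions $y_j(i)=x(i)\big(1-(i-j)^2\big)$. These satisfy $y_j(j)=x(j)$, and $-A^2x(i)\le y_j(i)\le0$ for $i\ne j$.

\emph{Every action is used.} Let $\Omega$ be a twin whose policy $\pi_\Omega$ is $L$-Lipschitz on $\Q$, and fix $j\ge1$. We have $p_{u_j}(j)\ge t_j/2$. By \eqref{eq:match},
\begin{align*}
\pi_\Omega(Q_{u_j})(j)\,x(j)&\ge\ip{\pi_\Omega(Q_{u_j})}{y_j}=\ip{p_{u_j}}{y_j}\\
&\ge\tfrac12M^j-A^2\Big(\sum_{1\le i<j}M^i+\delta\sum_{j<i\le A}M^i\Big)\\
&\ge\tfrac12M^j-4A^2M^{j-1}=\tfrac14M^j .
\end{align*}
Thus $\pi_\Omega(Q_{u_j})(j)\ge t_j/4$, and \eqref{eq:close} gives $\pi_\Omega(Q_0)(j)\ge t_j/8>0$. Applying \eqref{eq:match} to $\mathbf 1\{i=0\}$ gives $\pi_\Omega(Q_0)(0)\ge1/2$. So $\pi_\Omega(Q_0)$ uses all $|\A|$ actions.
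\end{proof}

\section{Proof for the Properties of Regularized MDPs}\label{ap:mdp}

\begin{proof}[Proof for Theorem~\ref{thm:mdp}]
Compatibility gives $Q_V(s,\cdot)/\lambda\in\Q_s$ for every $V$. So in both parts, every maximizer in \eqref{eq:bellman} is unique and uses at most $k$ actions. This covers the optimal policy and all policy improvement steps.

(1) Since $0\le\Omega_s\le1$,
\[
V^{\pi_\lambda^*}\le V^*\le V_\lambda^*\le V^{\pi_\lambda^*}+\frac{\lambda}{1-\gamma}.
\]
By contraction, replacing $r$ by $r'$ changes the optimal regularized Q-function by at most $\|r-r'\|_\infty/(1-\gamma)$. The policy is $(L/\lambda)$-Lipschitz in that function.

(2) The twins and the Shannon entropy define the same operator \eqref{eq:bellman}, so they have the same $V_\lambda^*$. Apply \eqref{eq:match} with $Q'=r(s,\cdot)$ and with $Q'=\mathbb P(s'|s,\cdot)$. The two optimal policies then have the same expected rewards and the same state transition matrix.
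\end{proof}

\end{document}
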